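\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\ent}{\mathbb{H}}
\DeclareMathOperator{\kl}{\mathbb{D}}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\title{Fixed-Rate Distribution Matching\\ With Limited Delay and Dematcher Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-rate matcher reversibly maps a stream of uniform bits to a stream of symbols that approximates a target distribution, with both streams on a fixed clock. Deterministic, zero-error, possibly time-varying matchers are considered for a non-uniform memoryless target on a finite alphabet, with entropy $H$ and varentropy $V$. Each bit must be recovered $d$ symbol slots after its arrival, from the last $w$ symbols. It is shown that, as $\min\{d,w\}\to\infty$, the least informational divergence per symbol is asymptotic to
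\[
\frac{\pi^2V\log_2e}{2H^2\min\{d,w\}^2}+\frac{\log_2(d+w)}{2(d+w)}.
\]
For dematchers with $N\to\infty$ states and arbitrary delay, it is asymptotic to $\pi^2V\log_2e/(2\log_2^2N)$. Block-by-block matching with divergence $\varepsilon$ per symbol needs both $d$ and $w$ of order $\varepsilon^{-1}\log(1/\varepsilon)$. Either one can therefore be reduced to order $\varepsilon^{-1/2}$, but the order of their sum cannot be reduced.
\end{abstract}

\section{Introduction}

A distribution matcher makes data look like the output of a target source while keeping the data recoverable. For binary targets, Amjad and B\"ocherer \cite{amjad} showed that Tunstall's algorithm yields the prefix-free fixed-to-variable length matcher of least informational divergence (I-divergence). With $m$ input bits, its I-divergence per symbol is $O(1/m)$. Its output length is random, however, and a link with a fixed clock needs a fixed rate. The usual remedy is to use frames or blocks of fixed length $n$ \cite{b2b,ccdm,cho}. The least I-divergence of a block grows as $\frac12\log_2n$ \cite{geiger,kramer,diedolo}.

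The block length stands in for two resources: the time that a bit spends in the system, and the number of symbols that the dematcher has to remember. The second also limits how long a symbol error can affect the data. We constrain these two resources separately and determine the asymptotically optimal I-divergence over all deterministic zero-error matchers, whether or not they use blocks. The distinction between delay and block length was studied for source coding in \cite{shayevitz}. There the coded stream has a variable rate, and the redundancy decays exponentially with the delay.

\subsection{Fixed-Rate Matchers}

Logarithms are to base $2$. Throughout, $Q$ is a positive, non-uniform distribution on a finite alphabet $\cA$. The \emph{cost} of a string $x=x_1\dots x_s$ is $c(x)=-\sum_i\log Q(x_i)$. Let $H$ and $V>0$ be the mean and the variance under $Q$ of the cost of one symbol, and define
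\begin{align}
\kappa:=\tfrac12\pi^2V\log e.
\end{align}
Implied constants may depend on $Q$. Since probabilities sum to one, we have for all $s$ and $C$
\begin{align}
|\{x\in\cA^s\colon c(x)\le C\}|\le2^C.\label{eq:count}
\end{align}

Fix a rate $R>0$. In slot $t=1,2,\dots$, a packet $U_t$ of $\lfloor Rt\rfloor-\lfloor R(t-1)\rfloor$ new independent uniform bits arrives, and the matcher sends the symbol
\begin{align}
X_t=f_t(U_1,\dots,U_t).
\end{align}
The matcher has \emph{delay} $d<\infty$ and \emph{window} $w$ if there are maps $g_t$ such that, for every input and all $t>d$,
\begin{align}
U_{t-d}=g_t(X_{t-w+1},\dots,X_t).\label{eq:dematcher}
\end{align}
Symbols with non-positive index are omitted, and $w=\infty$ is allowed. We say that the dematcher has \emph{$N$ states} if instead $(\sigma_t,U_{t-d})=g_t(\sigma_{t-1},X_t)$ with $\sigma_t\in\{1,\dots,N\}$.

Let $D_t=\kl(P_{X^t}\Vert Q^t)$. The I-divergence per symbol is
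\begin{align}
\Delta:=\limsup_{t\to\infty}D_t/t.
\end{align}
We have $D_t=\E c(X^t)-\ent(X^t)$ and $\lfloor R(t-d)\rfloor\le\ent(X^t)\le Rt$. Hence
\begin{align}
\Delta=\limsup_{t\to\infty}\E c(X^t)/t-R.\label{eq:cost}
\end{align}
In particular, if $Q$ is a Maxwell--Boltzmann distribution and $R=H$, then $\Delta$ is proportional to the excess energy per symbol.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $Q$ be positive and non-uniform. Let $\Delta^*(d,w)$ be the infimum of $\Delta$ over all rates and all matchers with delay $d$ and window $w$. As $\min\{d,w\}\to\infty$,
\begin{align}
\Delta^*(d,w)\sim\frac{\kappa}{H^2\min\{d,w\}^2}+\frac{\log(d+w)}{2(d+w)}.\label{eq:main}
\end{align}
No relation between $d$ and $w$ is assumed, and the second term is zero if $w=\infty$. The right-hand side is asymptotically achieved with $R=H$.
\end{theorem}

\begin{theorem}\label{thm:states}
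Let $Q$ be positive and non-uniform. Let $\Delta^*_N$ be the infimum of $\Delta$ over all rates, all finite delays, and all matchers whose dematcher has $N$ states. As $N\to\infty$,
\begin{align}
\Delta_N^*\sim\kappa/\log^2N.
\end{align}
Again $R=H$ suffices.
\end{theorem}

In trellis shaping \cite{forney}, the receiver recovers the data with a finite-state syndrome former. Theorem~\ref{thm:states} gives the best speed at which a system with such a receiver can approach the ideal shaping gain of a given finite constellation.

\subsection{Outline and Related Techniques}

Sec.~\ref{sec:walk} contains two random walk estimates of the type studied in \cite{mogulskii}. In Sec.~\ref{sec:lower}, we show that a good matcher must keep its running cost in a strip, and that this cost must be predictable from $d+w$ symbols. These two constraints produce the two terms of \eqref{eq:main}. Sec.~\ref{sec:upper} gives a construction that meets both lower bounds. Sec.~\ref{sec:block} compares the result with block matching.

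The construction uses several known ideas. These are enumerative coding \cite{cover}, codebooks with a banded running energy \cite{gultekin}, banded syndrome formers \cite{forney,filler}, the collision argument of the leftover hash lemma \cite{ill}, and reserved patterns that enforce a deadline \cite{shayevitz}. Inverse-square corrections with the constant $\pi^2/2$ are known for the capacity of dc-constrained codes \cite{chien} and for branching random walks with selection \cite{brunet,berard}. In those works the constraint or the random model is given. Here the strip has to be derived for an arbitrary code.

\section{Random Walks in a Strip}\label{sec:walk}

For a string $x$, write $S_t=c(x^t)-Ht$. Under $Q^n$, this is a centered random walk with bounded steps of variance $V$. We write $\osc$ for the maximum minus the minimum.

\begin{proposition}\label{prop:walk}
There is a constant $C_0$, and for each $\delta\in(0,1)$ there is a constant $C_\delta$, such that the following holds for all large $B$.
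\begin{itemize}
\item[i.] For all $n$ and all real $\theta$,
\[
Q^n\Bigl(\osc_{0\le t\le n}(S_t+\theta t)\le B\Bigr)\le C_\delta2^{-(1-\delta)\kappa n/B^2}.
\]
\item[ii.] For all $n\ge B^2$ and $0\le K\le\sqrt B$,
\begin{multline*}
Q^n\Bigl(\max_{t\le n}|S_t|\le B/2,\ K-C_0\le S_n\le K\Bigr)\\
\ge(C_\delta B)^{-1}2^{-(1+\delta)\kappa n/B^2}.
\end{multline*}
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Brownian motion below has variance $V$ per unit time.

\emph{Part i.} Its oscillation on $[0,a]$ is at most $b$ with probability $2^{-(\kappa/b^2+o(1))a}$ as $a\to\infty$ \cite{feller}. This event is a symmetric convex set of paths. By Anderson's inequality \cite{anderson}, adding a drift does not increase its probability. Fix $b>1$ close to $1$, and then fix $a$ large.

By Donsker's theorem, the walk scaled by $B$ in space and $B^2$ in time can be coupled to Brownian motion so that the two stay within $(b-1)/2$ on $[0,a]$ with probability tending to one. The coupling does not involve $\theta$. For large $B$, a stretch of $\lceil aB^2\rceil$ steps of $S_t+\theta t$ therefore has oscillation at most $B$ with probability at most $2^{-(1-\delta/2)\kappa a}$. Multiplying over disjoint stretches proves the claim.

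\emph{Part ii.} By the Berry--Esseen theorem, there are constants $C_0,C_1,c_0>0$ with the following property for large $l$. The sum $S_l$ falls in a given interval of length $C_0$ with probability at most $C_1/\sqrt l$, and with probability at least $c_0/\sqrt l$ if the interval lies in $[-2\sqrt l,2\sqrt l]$.

Consider the last $l=2\lceil\alpha^2B^2/2\rceil$ steps, started in $[-\alpha B,\alpha B]$, where $\alpha>0$ is small. They end in $[K-C_0,K]$ with probability at least $c_0/\sqrt l$. Suppose that they do so and also leave $[-B/2,B/2]$. Then either the first half, or the second half read backwards, has a partial sum of modulus at least $B/4$. By Kolmogorov's inequality, this has probability $O(\alpha^2)$. Given that half, the other half has the required sum with probability $O(1/\sqrt l)$. For a small fixed $\alpha$, the last $l$ steps thus succeed with probability at least $c_0/(2\sqrt l)$.

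Brownian motion started in $[-\alpha,\alpha]$ stays in $(-\frac12,\frac12)$ for a time $s\ge\frac12$ and ends in $(-\alpha,\alpha)$ with probability at least $2c_12^{-\kappa s}$. Here $c_1\in(0,1)$ does not depend on $s$, by the eigenfunction expansion of the killed transition density. Cut the first $n-l$ steps into at most $1+n/(aB^2)$ stretches with lengths in $[B^2/2,2aB^2]$. For fixed $a$, Donsker's theorem applies uniformly in the starting point and the length of a stretch. For large $B$, the first $n-l$ steps hence stay in the strip and end in $[-\alpha B,\alpha B]$ with probability at least
\[
c_1^{1+n/(aB^2)}2^{-\kappa n/B^2}.
\]
Choosing $a$ large proves the claim.
\end{IEEEproof}

\section{Lower Bounds on the I-divergence}\label{sec:lower}

\subsection{A Property Shared by the Three Constraints}

\begin{proposition}\label{prop:minent}
For all $t\ge d$, $s\ge1$ and $x\in\cA^s$,
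\begin{align}
\Pr(X_{t+1}^{t+s}=x)\le2^{B-Rs}.\label{eq:minent}
\end{align}
One may take $B=R\min\{d,w\}+1$ for delay $d$ and window $w$, and $B=\log N+1$ for a dematcher with $N$ states.
\end{proposition}

\begin{IEEEproof}
Any $l$ consecutive packets hold at least $Rl-1$ bits. Given $U^t$, and hence $X^t$, the event in \eqref{eq:minent} determines $U_{t+1},\dots,U_{t+s-d}$. This gives $B=Rd+1$. By \eqref{eq:dematcher}, the event alone determines the packets released in slots $t+w,\dots,t+s$, which gives $B=Rw+1$. With $N$ states, it leaves at most $N$ values for the packets released in slots $t+1,\dots,t+s$.
\end{IEEEproof}

\subsection{Confinement and Prediction}

\begin{proposition}\label{prop:lower}
Let a matcher satisfy \eqref{eq:minent}. The following bounds hold as $B\to\infty$, uniformly in the matcher and its rate.
\begin{itemize}
\item[i.] $\Delta\ge(1-o(1))\,\kappa/B^2$.
\item[ii.] If the matcher has delay $d$ and window $w$, and $n=d+w$ satisfies $\sqrt B\le n\le B^2\log^2B$, then
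\[
\Delta\ge(1-o(1))\Bigl(\frac{\kappa}{B^2}+\frac{\log n}{2n}\Bigr).
\]
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Fix $\delta\in(0,1)$. For part i, let $n=\lfloor B^2\log^2B\rfloor$ and $\ell=0$. For part ii, let $\ell=\lceil\delta n\rceil$. In both cases, let $T=\ell+n$ and $y=\log^3B$. We may assume that $T\Delta=O(\log^2B)$, since otherwise there is nothing to prove.

Write $\langle a_t\rangle=\limsup_{J\to\infty}\frac1J\sum_{t=d}^Ja_t$. The sequence $D_t$ is non-decreasing, and telescoping gives
\begin{align}
\langle D_{t+T}-D_t\rangle\le T\Delta.\label{eq:telescope}
\end{align}
We call a sequence of events $G_t$ \emph{likely} if $\langle1-\Pr(G_t)\rangle=o(1)$ as $B\to\infty$. Finite intersections of likely events are likely.

Suppose that $G_t$ is likely and is determined by $X^{t+T}$. Suppose also that, for each value of $X^t$, it has probability at most $2^{-\beta}$ when the next $T$ symbols are drawn from $Q^T$. The chain rule and the data processing inequality give $D_{t+T}-D_t\ge\beta\Pr(G_t)-1$. By \eqref{eq:telescope},
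\begin{align}
T\Delta\ge(1-o(1))\beta-1.\label{eq:test}
\end{align}
We construct such events.

\emph{Part i.} Define
\[
Y_t=c(X^t)-Rt+t/T,\qquad Y_t^*=\max_{d\le s\le t}Y_s.
\]
For $d\le s<t$ and $z>0$, the bounds \eqref{eq:count} and \eqref{eq:minent} give $\Pr(Y_s-Y_t\ge B+z)\le2^{-z-(t-s)/T}$. Summing over $s$, we get
\begin{align}
\Pr(Y_t^*-Y_t\ge B+z)\le2T\,2^{-z}.\label{eq:drawdown}
\end{align}
Thus $\E(Y_t^*-Y_t)$ is bounded in $t$. By \eqref{eq:cost} and telescoping,
\[
\langle\E(Y_{t+T}^*-Y_t^*)\rangle\le T\Delta+1=o(y).
\]
By Markov's inequality, the event $Y_{t+T}^*\le Y_t^*+y$ is likely. By \eqref{eq:drawdown} and the union bound, it is also likely that $Y_s\ge Y_s^*-B-y$ for all $s\in[t,t+T]$. Consequently, the event
\begin{align}
\osc_{t+\ell\le s\le t+T}Y_s\le B+2y\label{eq:confined}
\end{align}
is likely. It depends only on $X_{t+\ell+1}^{t+T}$. By Prop.~\ref{prop:walk}.i with $\theta=H-R+1/T$, its probability under $Q^T$ is at most
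\begin{align}
C_\delta2^{-(1-\delta)\kappa n/(B+2y)^2}.\label{eq:qconfined}
\end{align}
Up to here, the argument holds for both choices of $n$ and $\ell$. Part i follows from \eqref{eq:test}, since $y=o(B)$ and $\delta$ is arbitrary.

\emph{Part ii.} Let $W_s=(U_{s-d+1},\dots,U_s)$ be the packets that have arrived by slot $s$ but have not been released. Define
\[
Z_s=\lfloor Rs\rfloor+\log P_{X^s}(X^s).
\]
Given $X^s$, the input $U^s$ is uniform on $2^{Z_s}$ strings, all with the same $U^{s-d}$. Hence $P(W_s|X^s)=2^{-Z_s}$.

We next approximate $Z_s$ by a function of nearby symbols. By \eqref{eq:dematcher}, there is a map $\psi_s$, defined on all strings, with $W_s=\psi_s(X_{s-w+2}^s,X_{s+1}^{s+d})$. Let
\[
\tilde Z_s=-\log Q^d\{x\in\cA^d\colon\psi_s(X_{s-w+2}^s,x)=W_s\}.
\]
This is a function of $X_{s-w+2}^{s+d}$. The difference $\tilde Z_s-Z_s$ is the log-likelihood ratio of two conditional laws of $W_s$ given $X^s$: the true one, and the one obtained when the next $d$ symbols are drawn from $Q^d$. By data processing, its mean is at most $D_{s+d}-D_s$.

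Now take $s=t+\ell+w$, so that $s+d=t+T$. We have
\[
Z_s=Z_t+\lfloor Rs\rfloor-\lfloor Rt\rfloor-c(X_{t+1}^s)+L,
\]
where $L=\log P(X_{t+1}^s|X^t)+c(X_{t+1}^s)$ is a log-likelihood ratio with mean $D_s-D_t$.

Any log-likelihood ratio $\Lambda$ has $\E2^{-\Lambda}\le1$, and therefore $\E|\Lambda|\le\E\Lambda+2$. By \eqref{eq:telescope} and Markov's inequality, the events $|L|\le y$ and $|\tilde Z_s-Z_s|\le y$ are likely. So the event
\begin{align}
|c(X_{t+1}^{t+\ell})-\Phi|\le2y\label{eq:predicted}
\end{align}
is likely, where
\[
\Phi=Z_t+\lfloor Rs\rfloor-\lfloor Rt\rfloor-c(X_{t+\ell+1}^s)-\tilde Z_s.
\]
Since $s-w+2>t+\ell$, the quantity $\Phi$ is a function of $X^t$ and $X_{t+\ell+1}^{t+T}$ only.

Let $G_t$ be the intersection of \eqref{eq:confined} and \eqref{eq:predicted}. Fix $X^t$ and draw the next $T$ symbols from $Q^T$. The last $n$ of them determine both $\Phi$ and whether \eqref{eq:confined} holds. Given these symbols, \eqref{eq:predicted} has probability $O(y/\sqrt\ell)$ by the Berry--Esseen theorem. Together with \eqref{eq:qconfined}, this shows that \eqref{eq:test} holds with
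\[
\beta=\frac{(1-\delta)\kappa n}{(B+2y)^2}+\frac12\log n-O(\log\log B)
\]
for fixed $\delta$. We divide by $T\le(1+\delta)n+1$, let $B\to\infty$, and then let $\delta\to0$.
\end{IEEEproof}

\subsection{Converse Parts of Theorems~\ref{thm:main} and~\ref{thm:states}}

The lower bound of Theorem~\ref{thm:states} follows from Prop.~\ref{prop:minent} and Prop.~\ref{prop:lower}.i.

For Theorem~\ref{thm:main}, we may assume that $\Delta\to0$. Let $\bar P$ be a limit point of the average symbol distributions of $X^t$. Subadditivity and concavity of entropy give $R\le\ent(\bar P)$ and $\kl(\bar P\Vert Q)\le\Delta$. Thus $R\le H+o(1)$, and \eqref{eq:minent} holds with some $B\sim H\min\{d,w\}$. If $d+w\le B^2\log^2B$, we apply Prop.~\ref{prop:lower}.ii. Otherwise, the second term of \eqref{eq:main} is $o(B^{-2})$, and we apply Prop.~\ref{prop:lower}.i.

\section{Asymptotically Optimal Matchers}\label{sec:upper}

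For a large integer $r$, define
\begin{align}
k=\lceil\log^3r\rceil,\qquad B=2H(r-1)k.\label{eq:parameters}
\end{align}

\begin{proposition}\label{prop:upper}
Let $\nu_1,\nu_2\ge0$ be integers such that $n=(\nu_1+\nu_2)k$ satisfies $B^2\le n\le B^2\log^2B$. Suppose that
\begin{align}
w\ge(\nu_1+2r+2)k,\qquad d\ge(\nu_2+2r+2)k.\label{eq:resources}
\end{align}
Then there is a matcher with rate $H$, delay $d$ and window $w$ such that, uniformly as $r\to\infty$,
\begin{align}
\Delta\le(1+o(1))\Bigl(\frac{\kappa}{B^2}+\frac{\log B}{n}\Bigr).\label{eq:upper}
\end{align}
If $\nu_1=0$, its dematcher can be realized with $2^{B+O(k)}$ states.
\end{proposition}

The proof takes up Secs.~\ref{sec:cells}--\ref{sec:divergence}. Each codeword carries the first part of its message in its lexicographic rank. This needs a long window but little delay. It carries the second part in local hash values, which needs a long delay but a short window. The term $\log B$ is paid once for both parts together.

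\subsection{Cells and Frames}\label{sec:cells}

We group the input into \emph{segments} of $k$ packets. After $d-(r+1)k$ arbitrary initial symbols, we group the output into \emph{cells} of $k$ symbols. Segment $i$ is then due for release while cell $i+r+1$ is received. By \eqref{eq:resources}, the delay and window constraints are met if
\begin{itemize}
\item cell $i$ depends only on the segments up to $i+\nu_2+r$;
\item segment $i$ is recovered from cells $i-\nu_1-r,\dots,i+r$.
\end{itemize}

Let $\nu=\nu_1+\nu_2$. A \emph{frame} consists of $\nu+1$ cells and the segments with the same indices. We number them from $1$ within the frame. The first $\nu$ cells are the \emph{body}, and the last cell is the \emph{tail}. The first $\nu$ segments form the message $u=u_1\dots u_\nu$. Let $m_i$ be the number of bits in $u_1\dots u_i$, so that $|m_i-Hik|\le1$. Write $m=m_\nu$ and $M=m_{\nu_1}$.

We reserve two disjoint type classes in $\cA^k$. Since $Q$ is not uniform, $\gamma=(\log|\cA|-H)/2$ is positive.

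The set $\cE$ of \emph{escape cells} is a type class closest to uniform. It has $2^{(H+2\gamma)k-O(\log k)}$ elements, and $Q^k(\cE)=2^{-\Omega(k)}$. As $\log n=o(k)$, an escape cell can describe up to $(H+\gamma)k$ consecutive input bits together with their position relative to the cell.

The \emph{ordinary tails} have a type within $O(1/k)$ of the mixture of $Q$ and the uniform distribution that gives the latter the weight $C(\log k)/k$. For a large constant $C$, concavity of entropy shows that there are at least $2^{Hk+1}$ of them. An ordinary tail can thus describe one segment, and its cost is $Hk+O(\log k)$.

\subsection{The Codebook and Its Labels}

Fix $\delta\in(0,1)$ and let
\[
K=(1+\delta)\kappa n/B^2+\log B+2\log k.
\]
Note that $K=O(\log^2B)=o(k)$. The codebook $\cS$ consists of all $x\in\cA^n$ that contain no escape cell and satisfy
\begin{align}
\max_{t\le n}|S_t|\le H(r-1)k,\qquad0\le S_n\le K.\label{eq:codebook}
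\end{align}
Under $Q^n$, an escape cell occurs with probability $n2^{-\Omega(k)}$. This is negligible compared with the bound in Prop.~\ref{prop:walk}.ii. Each word counted in that bound has probability at most $2^{-Hn-K+C_0}$. Hence, for large $r$,
\begin{align}
|\cS|\ge k\,2^m\ge2^{Hn}.\label{eq:size}
\end{align}

Order $\cS$ lexicographically. Let $\rho(x)\in[0,1)$ be the fraction of codewords that precede $x$, and let $\rho_i(x)$ be the first $m_i$ binary digits of $\rho(x)$. Each value of $\rho_i$ is taken on an interval of codewords whose size is within one of $|\cS|2^{-m_i}$.

For $\nu_1<i\le\nu$, the \emph{scope} of $i$ is the set of body cells $l$ with $|l-i|\le r$. Define
\begin{align}
h_i(x)=\bigoplus_{l\text{ in the scope of }i}h_{i,l}(\text{cell $l$ of $x$}),\label{eq:hash}
\end{align}
where the $h_{i,l}\colon\cA^k\to\{0,1\}^{m_i-m_{i-1}}$ are independent, uniformly random tables. The \emph{label} of $x$ is the $m$-bit string
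\[
\bigl(\rho_{\nu_1}(x),h_{\nu_1+1}(x),\dots,h_\nu(x)\bigr).
\]

We call $x\in\cS$ \emph{regular} if, for all $z\in\cS$ and $1\le i\le\nu-r$,
\begin{align}
z^{(i+r)k}=x^{(i+r)k}&\ \Rightarrow\ \rho_i(z)=\rho_i(x),\label{eq:rega}\\
\rho_{i+r}(z)=\rho_{i+r}(x)&\ \Rightarrow\ z^{ik}=x^{ik}.\label{eq:regb}
\end{align}

\begin{proposition}\label{prop:labels}
The following holds for large $r$.
\begin{itemize}
\item[i.] At most a fraction $2^{-Hk/2}$ of the codewords is not regular.
\item[ii.] Let $\nu_2\ge1$ and $0\le j\le\lceil\log n\rceil$. For a uniform message $u$ and random tables, the probability that no regular codeword has a label agreeing with $u$ in its first $m-j$ bits is $O(2^{-j}/k)$.
\item[iii.] If $\nu_2=0$, the probability that no regular codeword has label $u$ is $O(2^{-Hk/2})$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
\emph{Part i.} Both the prefixes of a given length and the values of $\rho_i$ partition $\cS$ into intervals. If one such partition has $J$ intervals, then fewer than $J$ intervals of another one meet two of them.

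By \eqref{eq:codebook}, a prefix of length $(i+r)k$ costs at least $H(i+1)k$. By \eqref{eq:count} and \eqref{eq:size}, its extensions make up at most a fraction $2^{K-H(i+1)k}$ of $\cS$. Since $\rho_i$ has $2^{m_i}$ values, \eqref{eq:rega} fails for at most a fraction $2^{K+1-Hk}$.

Similarly, there are at most $2^{H(i+r-1)k}$ prefixes of length $ik$, and each value of $\rho_{i+r}$ takes up at most a fraction $2^{1-m_{i+r}}$. So \eqref{eq:regb} fails for at most a fraction $2^{2-Hk}$. We sum over $i$ and use $K+\log n=o(k)$.

\emph{Part ii.} Truncate the labels to $m-j$ bits. Let $p$ be the distribution of the truncated label of a uniform codeword, and let $\chi=2^{m-j}\sum_vp(v)^2-1$. By Chebyshev's inequality, at most a fraction $4\chi$ of the values $v$ has $p(v)<2^{j-m-1}$. By part i, at most a further fraction $2\cdot2^{-Hk/2}$ has no regular codeword. It remains to prove that
\begin{align}
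\E\chi=O(2^{-j}/k).\label{eq:chi}
\end{align}

Call the level sets of $\rho_{\nu_1}$ \emph{groups}. For $x,z\in\cS$, let $I(x,z)$ be the set of $i\in\{\nu_1+1,\dots,\nu\}$ on whose scope $x$ and $z$ agree. Let $b(I)$ be the number of bits that the hashes $h_i$, $i\in I$, contribute to the truncated label. All other hash bits of $x$ and $z$ agree independently with probability $\frac12$. Therefore
\begin{align}
1+\E\chi=\frac1{|\cS|^2}\sum_{x,z\text{ in one group}}2^{M+b(I(x,z))}.\label{eq:collision}
\end{align}
The pairs with $I=\emptyset$ contribute at most $1+2^M/|\cS|\le1+2^{1-Hk}$.

To count the other pairs, define the \emph{head} of a codeword as its shortest prefix of cost at least $M$. The heads are leaves of a tree of Tunstall type, as in \cite{amjad}. They are prefix-free and have cost $M+O(1)$, so there are $O(2^M)$ of them. Heads and groups both partition $\cS$ into intervals, so $O(2^M)$ pairs of a head and a group intersect. Thus the group of a uniform codeword meets $O(1)$ heads on average.

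Suppose that $I=\{\nu_1+1,\dots,\nu\}$. By \eqref{eq:codebook}, each head has length at least $(\nu_1-r)k$, and the scopes cover all later positions. So $z$ is determined by $x$ and the head of $z$. These pairs contribute $O(2^{m-j}/|\cS|)=O(2^{-j}/k)$ to \eqref{eq:collision}.

Now fix $x$, any other non-empty set $I$, and a head of length $\tau$. Consider a codeword $z$ with this head and with $I(x,z)=I$. Let $\{a,\dots,e\}$ be a maximal run of consecutive elements of $I$. Then $z$ agrees with $x$ on the positions $(s,t]$, where
\[
s=\max\{(a-r-1)k,\tau\},\qquad t=\min\{(e+r)k,n\}.
\]
Different runs give disjoint sets of positions, for otherwise the indices between them would also belong to $I$. By \eqref{eq:codebook} and the definition of the head, we have $s\le t$ and
\begin{align*}
c(z^t)&\ge Hk\min\{e+1,\nu\},\\
c(z^s)&\le Hk\max\{a-2,\nu_1\}+O(1).
\end{align*}
At least one of $e<\nu$ and $a>\nu_1+1$ holds. The common substring on $(s,t]$ therefore costs at least $Hk(e-a+2)-O(1)$. The run contributes at most $Hk(e-a+1)+1$ bits to $b(I)$.

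If $I$ has $q$ runs, then the head and the common substrings together cost at least $M+b(I)+q(Hk-O(1))$. The total cost of $z$ is at most $Hn+K$. Applying \eqref{eq:count} to the remaining positions, we find that there are at most
\[
2^{Hn+K-M-b(I)-q(Hk-O(1))}
\]
choices for $z$. There are at most $n^{2q}$ sets $I$ with $q$ runs. We sum over the heads in the group of $x$, average over $x$, and use \eqref{eq:size}. These pairs contribute at most
\[
O(2^K)\sum_{q\ge1}\bigl(n^22^{-Hk+O(1)}\bigr)^q\le2^{-Hk/2}
\]
to \eqref{eq:collision}. Since $2^{-Hk/2}=o(2^{-j}/k)$, this proves \eqref{eq:chi}.

\emph{Part iii.} Here the label is $\rho_\nu$, and each label takes up at least a fraction $2^{-m-1}$ of $\cS$. The claim follows from part i.
\end{IEEEproof}

\subsection{Dematcher and Matcher}

The dematcher takes a bit of segment $i$ from an escape cell whenever one of the cells $i,\dots,i+r$ is an escape cell that describes this bit. These cells may extend into the next frame. Otherwise, it uses the following \emph{ordinary rule}.
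\begin{itemize}
\item For $i\le\nu_1$, it finds the first codeword $z$ that begins with the first $\min\{i+r,\nu\}$ cells of the frame, and outputs the $i$th segment of $\rho_i(z)$. If there is no such codeword, it outputs zeros.
\item For $\nu_1<i\le\nu$, it outputs the hash \eqref{eq:hash}.
\item For $i=\nu+1$, it outputs the segment described by the tail.
\end{itemize}
By \eqref{eq:rega}, the ordinary rule maps a regular codeword to its label.

The matcher processes a frame in three steps.

\emph{Step 1.} For $i=1,\dots,\nu_1-r$, it takes cell $i$ of the first codeword $z$ with $\rho_{i+r}(z)=u_1\dots u_{i+r}$. If $i>r$, it checks that with this cell the ordinary rule would output $u_{i-r}$. If the check fails, it goes to Step 3 without sending the cell. Otherwise it sends the cell.

\emph{Step 2.} From cell $\max\{\nu_1-r,0\}+1$ on, the matcher may use all of $u$. It considers the regular codewords that extend the cells already sent. If one has label $u$, it sends the rest of that codeword and an ordinary tail. Failing that, it looks for one whose label differs from $u$ only in the last $\lceil\log n\rceil$ bits. It then sends the rest of that codeword, and as the tail an escape cell that describes these bits of $u$ and segment $\nu+1$. If neither codeword exists, it goes to Step 3.

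\emph{Step 3} (used only after a failure). Let $i$ be the next cell. The matcher sends the input bits in escape cells, starting with segment $\max\{i-r,1\}$. Each cell carries the next $\lfloor(H+\gamma)k\rfloor$ bits, except that it never goes beyond the segment with its own index. The backlog disappears within $O(r)=o(\nu)$ cells. The matcher returns to Step 1 at the first frame boundary without backlog, so that at most one further frame is affected.

In Step 3, each bit of segment $l$ is sent in one of the cells $l,\dots,l+r$. The segments before $i-r$ were checked in Step 1. Hence every input is recovered without error. Both conditions of Sec.~\ref{sec:cells} hold, so the delay is $d$ and the window is $w$.

\subsection{I-divergence and Number of States}\label{sec:divergence}

Suppose that a regular codeword $x$ has $\rho_{\nu_1}(x)=u_1\dots u_{\nu_1}$. By \eqref{eq:regb}, Step 1 selects the cells of $x$, and by \eqref{eq:rega}, all checks succeed. We now apply Prop.~\ref{prop:labels} with $j=0$ and with $j=\lceil\log n\rceil$. The message of a frame calls for an escape tail with probability $O(1/k)$, and for Step 3 with probability $O(1/n)$. These events add $O(k)$ and $O(n)$ to the cost, respectively. We can thus fix the tables of each frame so that the expected addition is $O(1)$.

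Without these events, a frame costs at most $H(n+k)+K+O(\log k)$. By \eqref{eq:cost},
\[
\Delta\le\frac{K+O(\log k)}{n}.
\]
Since $\log k=o(\log B)$ and $\delta$ is arbitrary, this proves \eqref{eq:upper}.

If $\nu_1=0$, the dematcher stores the current cell and registers for $2r+2$ consecutive segments. After an ordinary body cell $l$, it adds the values $h_{i,l}$ to the registers. After a tail or an escape cell, it overwrites the bits described. Overwritten bits are not changed later, because no ordinary body cell of their frame follows. A register is cleared when it has been released. This takes $B+O(k)$ bits and completes the proof of Prop.~\ref{prop:upper}.

\subsection{Achievability Parts of Theorems~\ref{thm:main} and~\ref{thm:states}}

For Theorem~\ref{thm:main}, let $\mu=\min\{d,w\}$ and
\[
n_0=\min\{d+w,\mu^2\log^{3/2}\mu\},\quad\mu_0=\min\Bigl\{\mu,\frac{\sqrt{n_0}}{2H}\Bigr\}.
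\]
Let $r$ be the largest integer with $(2r+2)k\le\mu_0$. Then $B\sim H\mu_0$. Since $rk=o(n_0)$, we can choose $\nu_1,\nu_2\ge0$ that satisfy \eqref{eq:resources} with $n\sim n_0$. For large $\mu$, we have $B^2\le n\le B^2\log^2B$, and Prop.~\ref{prop:upper} gives
\[
\Delta\le(1+o(1))\Bigl(\frac{\kappa}{H^2\mu_0^2}+\frac{\log n_0}{2n_0}\Bigr).
\]
If $\mu_0<\mu$, then $n_0=d+w$ and the first term is negligible compared with the second. If $n_0<d+w$, then $\mu_0=\mu$ and the second term is negligible compared with the first. In the remaining case, the two terms are those of \eqref{eq:main}. This proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:states}, take $\nu_1=0$ and $\nu_2=\lfloor(B^2\log^2B)/k\rfloor$, with the largest $r$ for which the bound on the number of states is at most $N$. Then $B\sim\log N$, and \eqref{eq:upper} gives $\Delta\le(1+o(1))\kappa/\log^2N$.

\section{Block Matching Versus Stream Matching}\label{sec:block}

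Consider a matcher that collects $n$ packets, sends a block of $n$ symbols, and dematches the block once it is complete. It has delay $2n-2$ and window $2n-1$. By \cite{geiger,kramer}, its least I-divergence per symbol is asymptotic to $(\log n)/(2n)$. Theorem~\ref{thm:main} shows that the optimum for the same delay and window is smaller by a factor that tends to $4$.

The gain is larger when only one resource is scarce. Table~\ref{tab:compare} lists the leading terms of the resources needed for $\Delta=\varepsilon$. For the target $Q=(\frac23,\frac13)$ used as an example in \cite{amjad}, we have $V=\frac29$ and $\kappa/H^2\approx1.88$, so the least delay is asymptotically about $1.37/\sqrt\varepsilon$.

\begin{table}[t]
\centering
\caption{Leading terms of the resources needed for $\Delta=\varepsilon\to0$}\label{tab:compare}
\begin{tabular}{ll}
\toprule
block by block, $d$ and $w$&$\varepsilon^{-1}\log(1/\varepsilon)$\\
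optimal with $d=w$&$(4\varepsilon)^{-1}\log(1/\varepsilon)$\\
least $d+w$&$(2\varepsilon)^{-1}\log(1/\varepsilon)$\\
least $d$, any $w$&$H^{-1}\sqrt{\kappa/\varepsilon}$\\
least $w$, any $d$&$H^{-1}\sqrt{\kappa/\varepsilon}$\\
least $\log N$, any $d$&$\sqrt{\kappa/\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

These statements are asymptotic, and we have not optimized lower-order terms. The construction is explicit for $\nu_2=0$, which is the case of least delay. For $\nu_2>0$, it uses random tables and a search over codewords, and we make no claim about its computational efficiency.

\end{document}
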